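\documentclass{eptcs}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\even}{\Diamond}
\newcommand{\odd}{\square}
\newcommand{\Win}{\mathsf{Win}}
\newcommand{\Prog}{\mathsf{Prog}}
\DeclareMathOperator*{\opt}{opt}

\title{The Running Time of Progress Measure Lifting,\\ Game by Game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\def\titlerunning{Progress Measure Lifting, Game by Game}
\def\authorrunning{}

\begin{document}
\maketitle

\begin{abstract}
Gazda and Willemse asked on which parity games the Small Progress Measures algorithm takes polynomial time. We attach to each game an integer $L$, its \emph{carry length}. If every counter is capped at the number $n$ of vertices, then both round-robin lifting and the best lifting policy take time $n^{L\pm O(1)}$, on every game. With Jurdzi\'nski's original, tighter caps, they are polynomial on a class closed under disjoint union exactly when $L$ is bounded on that class. Closure cannot be dropped: on a single game the running time can be, up to a polynomial factor, the number of zeros of any monotone circuit, and its logarithm is NP-hard to approximate within $n^{1-\varepsilon}$. We also show that the lower bound for universal trees applies to individual games. Solving an $n$-vertex game by lifting over any $qn$-universal tree visits a $q$-universal tree, whose height is set by the priorities that player odd needs to win. For energy games with costs in $[-W,W]$ and cap $2nW$, we determine the number of rounds of lifting up to a factor $O(\log nW)$ and an additive $O(n+\log W)$, and we derive both players' strategies in one pass.
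\end{abstract}

\section{Introduction}

In a parity game, two players, \emph{even} and \emph{odd}, move a token through a finite graph whose vertices carry priorities. The least priority that is visited infinitely often decides who wins. These games underlie model checking for the modal $\mu$-calculus and the synthesis of controllers.

One of the main ways to solve them is \emph{lifting}: vertices are labelled with tuples, and labels are raised until they form a progress measure. Jurdzi\'nski's Small Progress Measures algorithm (SPM) \cite{Jur00} works in this way. After Calude et al.\ \cite{CJKLS17} reached quasi-polynomial time, Jurdzi\'nski and Lazi\'c \cite{JL17} did so by lifting over a more succinct set of tuples. Any universal tree can serve as that set \cite{Fij18,CDFJLP19}, and the method applies to energy games as well \cite{BCDGR11}. A recent preprint \cite{Poly26} announces polynomial bounds for parity games; our results do not depend on it.

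The worst case of lifting is well understood. Jurdzi\'nski gave games on which SPM is exponential for every lifting policy, and Czerwi\'nski et al.\ \cite{CDFJLP19} proved a quasi-polynomial lower bound on the size of universal trees. Much less is known about what makes a \emph{given} game slow. Attaching a short odd cycle can already force the worst case, see \cite{KL22}, and SPM often performs poorly in experiments \cite{FL09,vD18}. Gazda and Willemse \cite{GW15} explained what the least progress measure says about plays, and used this to derive both players' strategies in one pass. They left two questions: on which games is SPM polynomial, and do their ideas extend to energy progress measures? We address both.\medskip

Our \emph{first} contribution is a two-sided bound on the running time of SPM that holds for every game. We hand the least significant odd priorities to player even and record which digits of the least measure change. This yields a number, the carry length (Section~\ref{sec:carry}). It is the exponent of the running time when all digits are capped at $n$. For Jurdzi\'nski's caps it identifies the polynomial classes among all classes closed under disjoint union (Section~\ref{sec:bounds}).

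Our \emph{second} contribution shows that, unless $\mathrm{P}=\mathrm{NP}$, no efficiently computable quantity does the same for single games under Jurdzi\'nski's caps. With those caps SPM can be made to enumerate the zeros of a monotone circuit (Section~\ref{sec:hard}). Hard problems have been embedded before in runs of the simplex method \cite{DS15} and of strategy improvement \cite{FS16}. Those results concern particular pivoting rules. Ours concerns the order of magnitude of the running time under the best possible policy.

Our \emph{third} contribution concerns all universal trees (Section~\ref{sec:trees}). The bound of \cite{CDFJLP19} says that the set of available labels is large. We show that, if the tree has room to spare, the labels \emph{actually visited} form a universal tree, on every game and for every policy. Consequently, on games that consist of sufficiently many copies of one game, the succinct tree finds odd's winning region as fast as any universal tree, up to a polynomial.

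Finally, Section~\ref{sec:energy} treats energy games. Upper bounds in terms of penalties and condition numbers are known for these and related games \cite{CHKN14,AGKS22}. We give a sensitivity measure that also bounds the running time from below on every game, and we show how to obtain the opponent's strategy in one pass.

\section{Parity Games}

A parity game $G=(V,E,\mathcal P,(V_\even,V_\odd))$ consists of a finite directed graph without dead ends, a priority function $\mathcal P\colon V\to\mathbb N$, and a partition of $V$ between the players $\even$ (even) and $\odd$ (odd). The owner of the current vertex chooses the next one. Player $\even$ wins a play if the least priority occurring infinitely often is even. The winning regions $\Win_\even(G)$ and $\Win_\odd(G)$ partition $V$. We write $n=|V|$ and $m=|E|$, and $qG$ for the disjoint union of $q$ copies of $G$. Logarithms are to base 2.

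Let $p_1<\dots<p_h$ be the odd priorities that occur in $G$, and let $n_j\ge1$ be the number of vertices of priority $p_j$. The \emph{level} of a vertex $v$ is
\[
\ell(v)=|\{j \mid p_j\le \mathcal P(v)\}| .
\]
The symbol $\opt_{v\to w}$ denotes the minimum over the successors $w$ of $v$ if $v\in V_\even$, and the maximum if $v\in V_\odd$.

\section{Progress Measures and Lifting}

A \emph{tree} of height $h$ is a finite non-empty set $T$ of $h$-tuples over a linear order. Its elements are \emph{leaves}, and their components are \emph{digits}. We order tuples lexicographically and add a greatest element $\top$; the other values are called finite. We write $a|_k$ for the first $k$ digits of $a$, with $\top|_k=\top$, and extend this notation to trees and to labellings $x\colon V\to T\cup\{\top\}$. Thus $a|_0$ only records whether $a$ is finite.

\begin{definition}
A pair of values $(b,a)$ is \emph{progressive at} $v$ if $b=\top$, or if $b|_{\ell(v)}\ge a|_{\ell(v)}$, with strict inequality when $\mathcal P(v)$ is odd. An edge $v\to w$ is progressive in a labelling $x$ if $(x(v),x(w))$ is progressive at $v$. The labelling is a \emph{progress measure} if every vertex of $\even$ has a progressive outgoing edge and all edges leaving vertices of $\odd$ are progressive.
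\end{definition}

Let $\Prog(a,v)$ be the least $b\in T\cup\{\top\}$ such that $(b,a)$ is progressive at $v$, and put
\[
F(x)(v)=\opt_{v\to w}\Prog(x(w),v).
\]
The operator $F$ is monotone, and $x$ is a progress measure iff $F(x)\le x$. So there is a least progress measure $\rho$.

A \emph{lift} at $v$ replaces $x(v)$ by $F(x)(v)$, provided that this is an increase. A \emph{run} is a sequence of lifts that starts from the least labelling $\bot$. Runs stay below $\rho$, and a run is \emph{complete} if it reaches $\rho$. The \emph{round-robin} policy makes repeated passes through $V$ and lifts wherever it can. Throughout, we write
\[
x_t=F^t(\bot),\qquad R=\min\{t\mid x_t=\rho\},
\]
and call $R$ the number of \emph{rounds}. The following standard observation reduces the study of the best policy to the study of $R$.

\begin{lemma}\label{lem:policy}
Every complete run has at least $R$ lifts. After $t$ passes, the labelling of round robin is at least $x_t$. In particular, round robin reaches $\rho$ with at most $nR$ lifts.
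\end{lemma}
\begin{proof}
The sequence $x_t$ is increasing. By monotonicity and induction, the labelling after $t$ lifts is at most $x_t$, and the labelling after $t$ passes is at least $x_t$.
\end{proof}

SPM is lifting over $T=\prod_{j=1}^h\{0,\dots,c_j\}$, for \emph{caps} $c_j\ge n_j$. We speak of \emph{Jurdzi\'nski's caps} if $c_j=n_j$, as in \cite{Jur00,GW15}, and of \emph{uniform caps} if $c_j=n$. The latter give a complete tree, which is how SPM is presented in \cite{Fij18,KL22}. One pass takes $O(m(h+1))$ operations on digits. By \cite{Jur00}, every progress measure is $\top$ on $\Win_\odd(G)$, and the least measure of SPM is finite on $\Win_\even(G)$.

The caps do not affect the result of the algorithm. We include a proof, which resembles that of \cite[Lemma~3]{JL17}.

\begin{lemma}\label{lem:caps}
The least measure is the same for all caps $c_j\ge n_j$, and the $j$-th digit of each of its finite values is at most $n_j$.
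\end{lemma}
\begin{proof}
Progress measures with values in the well-order $\mathbb N^h\cup\{\top\}$ are closed under pointwise minima, so there is a least one, $\rho^*$. It suffices to bound its digits.

Suppose that some value of $\rho^*$ starts with $(u,a)$, where $u$ has $j-1$ digits, and let $1\le b\le a$. We claim that some vertex of priority $p_j$ has a value starting with $(u,b)$. This gives $a\le n_j$.

If there is no such vertex, subtract one from digit $j$ in all values that start with $(u,b')$ for some $b'\ge b$. In the values with $b'=b$, also add a sufficiently large constant to digit $j+1$, if $j<h$. All comparisons between prefixes of equal length are preserved, except that $(u,b-1)$ and $(u,b)$ become equal. That exception matters only at a vertex of priority $p_j$ whose value starts with $(u,b)$. So we have obtained a smaller progress measure, a contradiction.
\end{proof}

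\section{The carry length of a game}\label{sec:carry}

The digits of a label behave like those of a counter. A digit may have to wait for a carry that starts several positions to its right. To detect this without running the algorithm, we switch off the less significant positions and see which digits of the least measure drop.

For $0\le k<h$, the \emph{truncation} $G^k$ is obtained from $G$ by replacing every priority $p\ge p_{k+1}$ by $p_{k+1}-1$. We put $G^h=G$. Vertices of level at most $k$ are unchanged; the others get an even priority and level $k$. So $\odd$ wins a play of $G^k$ iff its dominating priority in $G$ is one of $p_1,\dots,p_k$. Let $F_k$ be the operator of $G^k$ over $T|_k$.

\begin{lemma}\label{lem:project}
For every tree $T$ and labelling $x$ we have $F_k(x|_k)\le F(x)|_k$. In particular, if $x_{t+1}|_k=x_t|_k$, then $x_t|_k$ is a progress measure of $G^k$.
\end{lemma}
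\begin{proof}
If $(b,a)$ is progressive at $v$ in $G$, then $(b|_k,a|_k)$ is progressive at $v$ in $G^k$. Taking prefixes commutes with minima and maxima.
\end{proof}

Let $\rho$ and $\rho^k$ be the least measures that SPM computes for $G$ and $G^k$. Lemma~\ref{lem:project} gives $\rho^k\le\rho|_k$.

\begin{definition}
For $0\le i\le h$, let $\kappa_i$ be the least $k\ge i$ such that $\rho^k|_i=\rho|_i$. The \emph{carry length} of $G$ is
\[
L(G)=\max_{0\le i\le h}(\kappa_i-i).
\]
\end{definition}

By Lemma~\ref{lem:caps}, these numbers do not depend on the caps. Note that $\kappa_0$ is the least $k$ with $\Win_\odd(G^k)=\Win_\odd(G)$: player $\odd$ needs the priorities up to $p_{\kappa_0}$ to win everything he can win.

The other $\kappa_i$ have a similar reading. Give a play won by $\odd$ the value $\top$. Give any other play the tuple whose $j$-th digit counts the occurrences of $p_j$ before the first smaller priority. Gazda and Willemse \cite[Theorem~3]{GW15} proved that, from $v$, player $\even$ can enforce a value at most $\rho(v)$, and player $\odd$ a value at least $\rho(v)$. Applied to $G^k$, this says that $\odd$ can enforce the first $i$ digits of $\rho$ if he may threaten to win by the priorities up to $p_{\kappa_i}$.

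\begin{example}
Let $i<k$. Take a vertex $s$ with a self-loop and an even priority, and for each $j\neq k$ a vertex $v_j$ of priority $p_j$ with an edge to $s$. Add a vertex $u\in V_\even$ of priority $p_k$, with edges to itself and to $v_i$. Player $\even$ wins everywhere, and $\rho(u)$ has ones at positions $i$ and $k$. In $G^{k-1}$ she can stay at $u$, so $\rho^{k-1}(u)$ is zero. Here $\kappa_0=0$, $\kappa_i=k$ and $L=k-i$.
\end{example}

\begin{proposition}\label{prop:compute}
The numbers $\kappa_i$ can be computed in polynomial time with an oracle for solving parity games.
\end{proposition}
\begin{proof}
By the theorem just quoted, $\rho(v)\le a$ holds for a finite $a$ iff $\even$ can win from $v$ while keeping the tuple of counts of every prefix of the play at most $a$. A deterministic automaton of polynomial size checks this safety condition. It stores the least priority $p$ seen so far and its number of occurrences, up to $n+1$. The digits for priorities above $p$ can no longer change, and it stores how they compare with those of $a$. Hence $\rho(v)\le a$ is decided by one parity game of polynomial size. Binary search finds $\rho$, and likewise every $\rho^k$.
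\end{proof}

\section{The running time of SPM}

\subsection{A Two-Sided Bound}\label{sec:bounds}

Once the first $i-1$ digits have settled, only the positions $i,\dots,\kappa_i$ matter for digit $i$, which gives an upper bound. Conversely, adding a fixed vector to all values of $\rho^k$ gives another progress measure of $G^k$. These translates are obstacles, and lifting passes at most one of them per round.

\begin{theorem}\label{thm:main}
For every parity game and all caps $c_j\ge n_j$,
\[
R\;\le\; n(2n+1)\,\max_{0\le i\le h}\ \prod_{i<j\le\kappa_i}(c_j+1).
\]
Moreover, for every $i$ with $\kappa_i>i$,
\[
R\;\ge\;(c_{\kappa_i}+1)\prod_{i<j<\kappa_i}(c_j-n_j+1).
\]
\end{theorem}
\begin{proof}
\emph{Upper bound.} Let $\Pi$ be the maximum in the statement, and let $t_i$ be the least $t$ with $x_t|_i=\rho|_i$. Then $t_0\le\dots\le t_h=R$.

Fix $i$ and put $k=\kappa_i$. If $x_{t+1}|_k=x_t|_k$, then $x_t|_k\ge\rho^k$ by Lemma~\ref{lem:project}. Hence $x_t|_i\ge\rho^k|_i=\rho|_i$, and $t\ge t_i$. So in each of the first $t_i$ rounds, the $k$-digit prefix of some vertex increases.

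For $i=0$ this can happen at most $\Pi$ times per vertex, so $t_0\le n\Pi$. Let $i\ge1$. From time $t_{i-1}$ on, each vertex either has value $\top$ or keeps its first $i-1$ digits. In the latter case its $i$-th digit is at most $n_i$, by $x_t\le\rho$ and Lemma~\ref{lem:caps}. Its $k$-digit prefix therefore takes at most $(n_i+1)\Pi$ values, and $t_i-t_{i-1}\le n(n_i+1)\Pi$. Summing, and using $\sum_{i=1}^h(n_i+1)\le 2n$, gives the bound.

\emph{Lower bound.} Put $k=\kappa_i-1\ge i$. There is a vertex $v$ with $\rho^k(v)|_i<\rho(v)|_i$. List the elements of
\[
\{0\}^i\times\prod_{i<j\le k}\{0,\dots,c_j-n_j\}\times\{0,\dots,c_{k+1}\}\times\{0\}^{h-k-1}
\]
as $a^0<a^1<\dots<a^{M-1}$. We must show that $R\ge M$. Define
\[
y_t(u)=(\rho^k(u),0,\dots,0)+a^t ,
\]
with componentwise addition, and $y_t(u)=\top$ if $\rho^k(u)=\top$. By Lemma~\ref{lem:caps}, these values respect the caps.

We claim that $F(y_t)\le y_{t+1}$ for $t<M-1$. Let $\rho^k(u)$ be finite, and let $u\to w$ be an edge of $G^k$ that is progressive in $\rho^k$. Then $\rho^k(w)$ is finite too. It suffices to show that $(y_{t+1}(u),y_t(w))$ is progressive at $u$ in $G$. Recall that lexicographic inequalities can be added.
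\begin{itemize}
\item If $\ell(u)\le k$, add $a^{t+1}|_{\ell(u)}\ge a^t|_{\ell(u)}$ to the inequality that makes the edge progressive in $\rho^k$.
\item If $\ell(u)>k$, then $\rho^k(u)\ge\rho^k(w)$. Since $a^{t+1}|_{k+1}>a^t|_{k+1}$, we get $y_{t+1}(u)|_{k+1}>y_t(w)|_{k+1}$, and so a strict inequality at level $\ell(u)$.
\end{itemize}
By induction, $x_t\le y_t$ for all $t<M$. Thus $x_{M-1}(v)|_i\le\rho^k(v)|_i<\rho(v)|_i$, and $R\ge M$.
\end{proof}

For uniform caps the two bounds agree up to a fixed polynomial.

\begin{corollary}\label{cor:uniform}
With uniform caps, every game $G$ satisfies
\[
(n+1)^{L(G)-1}-1\;\le\; R\;\le\; 2(n+1)^{L(G)+2}.
\]
\end{corollary}
\begin{proof}
The upper bound is immediate. The lower bound is trivial if $L(G)=0$. Otherwise, apply Theorem~\ref{thm:main} with $\kappa_i-i=L(G)$, and use
\[
\prod_j\Bigl(1-\frac{n_j}{n+1}\Bigr)\ge1-\sum_j\frac{n_j}{n+1}\ge\frac1{n+1}.\qedhere
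\]
\end{proof}

Jurdzi\'nski's caps need not leave room for translates. However, they count the vertices of the whole game, so a second copy of the game creates that room.

\begin{corollary}\label{cor:classes}
Let $\mathcal C$ be a class of games that contains $2G$ whenever it contains $G$. For SPM with Jurdzi\'nski's caps, the following are equivalent:
\begin{enumerate}
\item the games in $\mathcal C$ have complete runs of polynomial length;
\item round robin takes polynomial time on $\mathcal C$;
\item the carry length is bounded on $\mathcal C$.
\end{enumerate}
\end{corollary}
\begin{proof}
Theorem~\ref{thm:main} and Lemma~\ref{lem:policy} show that (3) implies (2), and (2) clearly implies (1).

Assume (1), with a polynomial of degree $D$. Let $G\in\mathcal C$ have $L(G)\ge1$. For every power of two $q$, the game $qG$ lies in $\mathcal C$. Lifting in one of its copies is lifting in $G$ with caps $qn_j$. Since $(q-1)n_j+1\ge q$, every complete run has at least $q^{L(G)}$ lifts. As $qG$ has $qn$ vertices, letting $q$ grow gives $L(G)\le D$.
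\end{proof}

\subsection{Jurdzi\'nski's Caps on a Single Game}\label{sec:hard}

If each odd priority occurs once, Jurdzi\'nski's caps make every label a binary number. Incrementing digit $j$ and then discarding it has a lasting effect only if that digit was 1. So two vertices can test a digit, and the players' choices can combine such tests into a circuit.

A \emph{monotone circuit} $C$ has inputs $\xi_1,\dots,\xi_N$, with $N\ge1$, and $s\ge1$ gates. The gates are conjunctions and disjunctions of arbitrary positive fan-in. Let $Z(C)\ge1$ be the number of inputs on which $C$ evaluates to 0. The game $G_C$ has the following $2N+s+1$ vertices.
\begin{center}
\begin{tabular}{llll}
vertex & owner & priority & successors\\ \hline
$z$ & $\odd$ & $2N+1$ & $z$ and the output gate\\
$o_j$ \ ($1\le j\le N$) & $\odd$ & $2j-1$ & $z$\\
$\xi_j$ \ ($1\le j\le N$) & $\odd$ & $2j-2$ & $o_j$\\
a disjunction & $\odd$ & $2N$ & its arguments\\
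a conjunction & $\even$ & $2N$ & its arguments
\end{tabular}
\end{center}
Every play reaches $z$, where $\odd$ can stay. So $\odd$ wins everywhere, and $\rho$ is constantly $\top$.

\begin{theorem}\label{thm:circuit}
For SPM with Jurdzi\'nski's caps on $G_C$, we have $Z(C)\le R\le n^2Z(C)$.
\end{theorem}
\begin{proof}
Finite values have $N+1$ binary digits, and the last digit is always 0 at vertices other than $z$. Read the first $N$ digits as an integer, and read $\top$ as $2^N$. Let $\alpha_t$ be the integer of $x_t(z)$.

For $\alpha<2^N$ with digits $a_1\dots a_N$, put
\[
U_j(\alpha)=2^{N-j}\bigl(\lfloor\alpha/2^{N-j}\rfloor+1\bigr).
\]
This is the first integer after all those that share their first $j$ digits with $\alpha$. Hold the integer of $z$ at $\alpha$ and evaluate the rest of the game, which is acyclic. The vertex $o_j$ gets $U_j(\alpha)$, and $\xi_j$ rounds this down to a multiple of $2^{N-j+1}$. So $\xi_j$ gets $U_j(\alpha)$ if $a_j=1$, and at most $\alpha$ if $a_j=0$. Conjunctions take minima and disjunctions take maxima. Let $g(\alpha)$ be the result at the output gate.

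For any $\beta$, we have $g(\alpha)>\beta$ iff $C$ accepts the input whose ones are the $\xi_j$ with value above $\beta$. This has two consequences.
\begin{itemize}
\item[(a)] \emph{If $\alpha\le\beta<g(\alpha)$, then $C(\beta)=1$.} Indeed, if $\xi_j$ has a value above $\beta$, then $a_j=1$ and $\alpha\le\beta<U_j(\alpha)$. So the $j$-th digit of $\beta$ is 1, and (a) follows by monotonicity of $C$.
\item[(b)] \emph{If $C(a_1\dots a_j0\dots0)=1$, then $g(\alpha)\ge U_j(\alpha)$.} Indeed, each $\xi_i$ with $i\le j$ and $a_i=1$ has the value $U_i(\alpha)\ge U_j(\alpha)$.
\end{itemize}

Let $\alpha_t<2^N$. Since labels increase with time, the integer of the output gate is at most $g(\alpha_t)$ at time $t$, and at least $g(\alpha_t)$ at time $t+s+2$. In each round, $z$ takes the larger of its own value and that of the output gate, and increments it in the last digit. Therefore
\[
\alpha_{t+1}\;\le\;\max\{\alpha_t+1,\,g(\alpha_t)\}\;\le\;\alpha_{t+s+3}.
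\]
By (a) and the left inequality, the sequence $\alpha_t$ never jumps over a zero of $C$. It goes from $0$ to $2^N$, so $R\ge Z(C)$.

For the upper bound, divide $\{0,\dots,2^N-1\}$ into intervals. Each zero of $C$ forms an interval by itself. If $C(\alpha)=1$, take the least $j$ with $C(a_1\dots a_j0\dots0)=1$, and let the interval of $\alpha$ consist of the integers that start with $a_1\dots a_j$. Here $a_j=1$, so this interval is determined by $j$ and the zero $a_1\dots a_{j-1}0\dots0$. Hence there are at most $(N+1)Z(C)$ intervals.

By (b) and the right inequality, $\alpha_t$ leaves each interval within $s+3$ rounds. Once $z$ has reached $\top$, all vertices do so within $s+2$ rounds. Thus $R\le(s+3)(N+2)Z(C)\le n^2Z(C)$.
\end{proof}

\begin{example}
Let $C=\xi_1\vee\dots\vee\xi_N$. Then $Z(C)=1$, and SPM solves $G_C$ in at most $4(N+2)$ rounds. All cycles of the truncation $(G_C)^N$ are even, so $\kappa_0=N+1$. By Theorem~\ref{thm:main}, every complete run on two disjoint copies of $G_C$ has at least $3\cdot2^N$ lifts. In particular, Corollary~\ref{cor:classes} fails without its closure hypothesis.
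\end{example}

\begin{corollary}\label{cor:hard}
Consider SPM with Jurdzi\'nski's caps, and let $0<\varepsilon<1$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm approximates $\log(n+R)$ within a factor $n^{1-\varepsilon}$. In particular, no polynomial-time computable function of the game is polynomially related to $n+R$.
\end{corollary}
\begin{proof}
Let $H$ be a graph on $\{1,\dots,N\}$ with at least one edge, and let $\alpha(H)$ be its independence number. Take
\[
C=\bigvee_i\Bigl(\xi_i\wedge\bigvee_{j\text{ adjacent to }i}\xi_j\Bigr),
\]
where $i$ ranges over the non-isolated vertices. Then $n\le4N+2$. The zeros of $C$ are the independent sets of $H$, so $2^{\alpha(H)}\le Z(C)\le(N+1)^{\alpha(H)}$. By Theorem~\ref{thm:circuit}, $\log(n+R)$ lies between $\alpha(H)$ and $O(\alpha(H)\log N)$. For large $N$, the algorithm would therefore approximate $\alpha(H)$ within $N^{1-\varepsilon/2}$. Zuckerman \cite{Zuc07} proved that this is NP-hard.
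\end{proof}

\section{Lifting over universal trees}\label{sec:trees}

An \emph{embedding} between trees of the same height is a map on leaves that preserves both equality and strict order of $j$-digit prefixes, for every $j$. A tree is \emph{$q$-universal} if every tree of its height with at most $q$ leaves embeds in it. If $T$ is $q$-universal, then so is $T|_k$. Embeddings preserve progress measures, so lifting over an $n$-universal tree of height $h$ solves $G$.

We use two published results.
\begin{itemize}
\item A $q$-universal tree of height $k\ge1$ has at least $\binom{\lfloor\log q\rfloor+k-1}{k-1}$ leaves \cite{CDFJLP19}.
\item The $h$-tuples of binary strings of total length at most $b=\lceil\log q\rceil$, suitably ordered, form a $q$-universal tree, the \emph{succinct tree} \cite{JL17}. It has at most $2^b\binom{b+k}{k}$ prefixes of $k$ digits.
\end{itemize}

A general tree has no translations. Instead, we use every embedded copy of $\rho^k$ as an obstacle, and show that a run touches all of them. The next lemma, a version of the familiar Ramsey property of lexicographic products, turns this into a lower bound.

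For trees $S,S'$ of height $k$, let $S\otimes S'$ consist of the tuples $((a_1,b_1),\dots,(a_k,b_k))$ with $a\in S$ and $b\in S'$. Pairs are ordered lexicographically.

\begin{lemma}\label{lem:ramsey}
If the leaves of $S\otimes S'$ are coloured red and blue, then $S$ embeds in the red leaves or $S'$ embeds in the blue leaves.
\end{lemma}
\begin{proof}
We use induction on $k$; for $k=0$ there is a single leaf. Let $a$ and $b$ range over the first digits of $S$ and $S'$, with subtrees $S_a$ and $S'_b$. The subtree below $(a,b)$ is $S_a\otimes S'_b$, so it contains a red $S_a$ or a blue $S'_b$. If for every $a$ some $b$ gives a red $S_a$, these copies combine into a red $S$. Otherwise there is an $a$ for which every $b$ gives a blue $S'_b$, and these combine into a blue $S'$.
\end{proof}

Say that a run \emph{finds} $\Win_\odd(G)$ if it gives the value $\top$ to all vertices of that set. Every complete run does so.

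\begin{theorem}\label{thm:trees}
Let $G$ have $n$ vertices, let $1\le k<\kappa_0$, and let $T$ be a $qn$-universal tree of height $h$. Take any run over $T$ that finds $\Win_\odd(G)$, and let $X$ be the set of $k$-digit prefixes of the finite values occurring in it. Then $X$ is $q$-universal. Hence the run has at least $\binom{\lfloor\log q\rfloor+k-1}{k-1}$ lifts.
\end{theorem}
\begin{proof}
Let $S'$ be the set of finite values of $\rho^k$, the least SPM measure of $G^k$. It has at most $n$ leaves. Since $k<\kappa_0$, the measure $\rho^k$ is finite at some vertex of $\Win_\odd(G)$.

We claim that the image of every embedding $f\colon S'\to T|_k$ meets $X$. Put $y=f\circ\rho^k$, with $f(\top)=\top$. This is a progress measure of $G^k$. The inequality $x|_k\le y$ holds for the first labelling of the run and fails for the last. Consider the first lift that breaks it, say at $u$, and let $x$ be the labelling just before. Then $y(u)$ is finite and $F(x)(u)|_k>y(u)$. Whoever owns $u$, there is an edge $u\to w$ that is progressive in $y$ and satisfies
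\[
\Prog(x(w),u)|_k>y(u).
\]
Choose $b\in T$ with $b|_k=y(u)$. Then $(b,x(w))$ is not progressive at $u$ in $G$. Since $x(w)|_k\le y(w)$, this rules out $\ell(u)\le k$. So $\ell(u)>k$, and $x(w)|_k\le y(w)\le y(u)$. If $x(w)|_k<y(u)$, the pair would again be progressive. Therefore $y(u)=x(w)|_k\in X$, which proves the claim.

Now let $S$ have height $k$ and at most $q$ leaves. The tree $S\otimes S'$ has at most $qn$ leaves, so it embeds in $T|_k$. Colour a leaf red if its image is in $X$, and blue otherwise. By the claim there is no blue $S'$. By Lemma~\ref{lem:ramsey}, $S$ embeds in $X$.

Finally, the initial labelling contributes one element to $X$. Each lift contributes at most one, and some lift produces $\top$ and contributes none. So there are at least $|X|$ lifts.
\end{proof}

The succinct tree matches this bound up to a polynomial, even against a tree and a policy chosen for the game at hand.

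\begin{corollary}\label{cor:optimal}
Let $G$ have $n\ge2$ vertices, let $q\ge n$, and put $n'=qn$. Suppose that some run over some $n'$-universal tree finds $\Win_\odd(qG)$ with $\Lambda$ lifts. Then round robin over the succinct $n'$-universal tree finds it within $(n')^{O(1)}(\Lambda+1)^2$ passes.
\end{corollary}
\begin{proof}
Put $k=\kappa_0\le n$ and $g=\lfloor\log q\rfloor$, so that $\lceil\log n'\rceil\le2g+2$. Every progress measure of $(qG)^k$ is $\top$ on $\Win_\odd(qG)$. By Lemma~\ref{lem:project}, some $k$-digit prefix therefore increases in every round until that set is found. By Lemma~\ref{lem:policy}, at most $2(n')^2\binom{2g+2+k}{k}$ passes are needed.

For $k\le1$ this is polynomial. For $k\ge2$, Theorem~\ref{thm:trees}, applied to one copy of $G$, gives $\Lambda\ge\binom{g+k-2}{k-2}$. From $\binom{a+r}{r}=\prod_{i=1}^r(1+a/i)$ we obtain
\[
\binom{2g+2+k}{k}\le(2g+2+k)^4\binom{2g+k-2}{k-2}\le(2g+2+k)^4\Lambda^2.\qedhere
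\]
\end{proof}

\section{Energy progress measures}\label{sec:energy}

An energy game has integer edge costs $\gamma(v,w)\in[-W,W]$, with $W\ge1$, instead of priorities. Player $\even$ wins if the partial sums of the costs are bounded above. For rational $\varepsilon\ge0$, let $e_\varepsilon(v)\in[0,\infty]$ be the least bound that she can guarantee from $v$ when every cost is lowered by $\varepsilon$. We identify $\infty$ with $\top$. The following facts are standard \cite{BFLMS08,BCDGR11}.
\begin{itemize}
\item We have $e_\varepsilon(v)=\max\{0,\opt_{v\to w}(e_\varepsilon(w)+\gamma(v,w)-\varepsilon)\}$.
\item The finite values of $e_\varepsilon$ are at most $(n-1)W$.
\item If $e_\varepsilon(v)=\top$, then $\odd$ has a positional strategy under which all cycles reachable from $v$ have mean cost above $\varepsilon$.
\end{itemize}

The algorithm of Brim et al.\ \cite{BCDGR11} lifts from the zero labelling with
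\[
F(x)(v)=\max\Bigl\{0,\opt_{v\to w}\bigl(x(w)+\gamma(v,w)\bigr)\Bigr\},
\]
where results above a cap $B$ are replaced by $\top$. It converges to $e_0$ for every cap $B\ge M$, where $M=\sum_v\max\{0,\max_{v\to w}\gamma(v,w)\}\le nW$. We define $x_t$ and $R$ as before, and Lemma~\ref{lem:policy} still holds.

\subsection{The Number of Rounds}

As in Section~\ref{sec:bounds}, we leave room for translates: we take $B=2nW$, which keeps the worst-case bound $O(mnW)$. Lowering the costs now plays the role of truncation. Put $\hat e_\varepsilon=\min\{e_\varepsilon,B\}$, and define the \emph{sensitivity} of the game as
\[
K=\sup_{\varepsilon>0}\ \max_{v}\ \frac{\hat e_0(v)-\hat e_\varepsilon(v)}{\varepsilon}.
\]
The upper bound below follows a pattern known from optimisation, where an error bound yields linear convergence \cite{LT93}.

\begin{theorem}\label{thm:energy}
For every energy game, lifting with cap $2nW$ satisfies
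\[
K/2\;\le\;R\;\le\;n+2(K+1)\bigl(\log(nW)+3\bigr).
\]
\end{theorem}
\begin{proof}
\emph{Lower bound.} As long as $t\varepsilon\le nW$, we have $x_t\le e_\varepsilon+t\varepsilon$. This follows by induction from the equation for $e_\varepsilon$, because the finite values on the right stay below the cap. So if $R\varepsilon\le nW$, then $\hat e_0-\hat e_\varepsilon\le R\varepsilon$. Otherwise $\hat e_0-\hat e_\varepsilon\le B<2R\varepsilon$. Hence $K\le2R$.

\emph{Upper bound.} Put $K'=\lfloor K\rfloor+1$. First take $\varepsilon=nW/K'$ and a vertex $v$ won by $\odd$. Then $\hat e_\varepsilon(v)\ge B-K\varepsilon\ge nW$, so $e_\varepsilon(v)=\top$. Decomposing a path into cycles and a simple path shows that $\odd$ can make the first $t\ge n$ edges cost at least $(t-n)\varepsilon-nW$. By induction on $t$, the value $x_t(v)$ is at least the cost that he can enforce in $t$ steps. For $t=n+4K'$ this exceeds $B$. By then, all vertices won by $\odd$ have the value $\top$.

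From then on, suppose that $x_t\ge e_0-\delta$ for a rational $\delta>0$, and take $\varepsilon=\delta/(2K')$. We show that
\[
x_{t+r}\ge e_\varepsilon-\delta+r\varepsilon\qquad(0\le r\le2K').
\]
For $r=0$ this follows from $e_\varepsilon\le e_0$. It is trivial at vertices won by $\odd$ and at vertices where $e_\varepsilon$ is 0. At any other vertex $v$, induction gives
\[
x_{t+r+1}(v)\;\ge\;\opt_{v\to w}\bigl(e_\varepsilon(w)+\gamma(v,w)\bigr)-\delta+r\varepsilon\;=\;e_\varepsilon(v)-\delta+(r+1)\varepsilon .
\]
Taking $r=2K'$, we get $x_{t+2K'}\ge e_\varepsilon\ge e_0-K\varepsilon\ge e_0-\delta/2$ on the vertices won by $\even$.

So the error halves every $2K'$ rounds. Starting from $\delta=nW$, it is below 1 after $\lfloor\log(nW)\rfloor+1$ halvings. It is then 0, since all finite values are integers.
\end{proof}

\subsection{Strategy Construction for Player $\odd$}

The measure $e_0$ gives a winning strategy for $\even$ only. To obtain one for $\odd$ from the dual game, one usually scales the costs by $n$ to exclude cycles of cost zero, which costs a factor $n$ in time. Gazda and Willemse avoid a second run for parity games by locating a dominion at the moment that a vertex reaches $\top$. Their idea does extend to energy games, in combination with the parent-graph argument for the Bellman--Ford algorithm (see, e.g., \cite{CG99}).

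At each lift of a vertex $v\in V_\odd$, let $\sigma(v)$ be a successor that attains the maximum. Let $G_\sigma$ consist of the edges $v\to\sigma(v)$ and all edges leaving $V_\even$. When a lift at $v$ computes a finite number above the cap, let $D$ be the set of vertices with finite values that can be reached from $v$ in $G_\sigma$ through such vertices, including $v$. Give all of $D$ the value $\top$ and leave $\sigma$ unchanged.

\begin{proposition}
For every cap $B\ge M$ and every lifting policy, this procedure computes $e_0$, and the final $\sigma$ wins for $\odd$ on his whole winning region. For $B=O(nW)$ it can be implemented in time $O(mnW)$.
\end{proposition}
\begin{proof}
Consider the moment when a set $D$ is formed, and let $x(v)$ be the number just computed. If $u$ has been lifted and has a finite value, then
\[
x(u)\le x(w)+\gamma(u,w)\quad\text{for every edge $u\to w$ of $G_\sigma$}.\tag{$*$}
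\]
This held at the last lift of $u$, and $x(w)$ has not decreased since.

A simple path has cost at most $M$, and $x(v)>M$. Following simple paths from $v$ and applying $(*)$, we see that every vertex of $D$ has a positive value and so has been lifted. On a cycle of $G_\sigma$ in $D$, let $w$ be the vertex lifted most recently, and let $u$ be its predecessor. The last lift of $u$ read a value of $w$ smaller than the present one, so $(*)$ is strict on $u\to w$. Summing $(*)$ around the cycle shows that its cost is positive.

Edges of $G_\sigma$ that leave $D$ lead to vertices that reached $\top$ earlier. The same holds for the edges from a vertex whose lift computes $\top$ directly. So the vertices with value $\top$ are always closed under $G_\sigma$, and every cycle among them lies in a single set $D$. Hence $\sigma$ wins from all of them.

It follows that $x\le e_0$ throughout. The procedure ends in a progress measure, which must then be $e_0$. Each edge is examined at most once while forming the sets $D$. Treating each assignment of $\top$ as a lift in the worklist implementation of \cite{BCDGR11} gives the time bound.
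\end{proof}

\section{Conclusions and Future Work}

We have analysed lifting on individual games, with the following results.
\begin{enumerate}
\item With uniform caps, the carry length is the exponent of the best running time of SPM, up to an additive constant. With Jurdzi\'nski's caps, it characterises the polynomial classes among those closed under disjoint union.
\item With Jurdzi\'nski's caps, the running time on a single game is NP-hard to estimate, even up to a polynomial.
\item Over a $qn$-universal tree, every run that finds the winning region of $\odd$ visits a $q$-universal tree of each height $1\le k<\kappa_0$.
\item For energy games with cap $2nW$, the sensitivity determines the number of rounds up to a logarithmic factor and a small additive term. One pass yields strategies for both players.
\end{enumerate}

Some cases remain open. For general trees, Corollary~\ref{cor:optimal} concerns the time needed to find the region of $\odd$; we have not characterised the time that the succinct tree spends on the region of $\even$. Our upper bounds are for round robin, and an unfair policy may be slower. Our lower bounds are for sequences of lifts. It would be interesting to have similar bounds for accelerated methods, such as the strategy iteration of \cite{KL22}.

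\end{document}
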